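# Depth and approximation capacity of bidirectional recurrent smoothers with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** One bidirectional recurrent layer can approximate the optimal smoother of a state-space model if its hidden state may be arbitrarily large. We ask how many layers are needed when it may not.

First, for every $L$ we construct time-invariant models with Gaussian noise, in large dimension $n$, on which $L+1$ layers of $O(n)$ ReLU neurons reproduce the optimal smoother in mean square. On the same models, every network with $L$ layers needs $2^{\Omega(n)}$ bits of hidden state.

Second, we consider models with measured inputs whose posterior over the driving noise is strongly log-concave with condition number $\kappa$. A randomized network with $O(\sqrt\kappa\log(1/\varepsilon))$ layers, whose cells evaluate the model and its derivatives, attains relative error $\varepsilon$. Its state size is linear in $n$ and independent of the horizon, with a very large constant depending on $\kappa$ and $\varepsilon$. In the worst case over such models and data records, for fixed $\kappa\ge2$ and small $\varepsilon$, no smaller order of depth is possible with memory subexponential in $n$.

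Both lower bounds allow arbitrary cells, count memory in bits, and use horizons exponential in $n$.

**Keywords:** State-space model; Bidirectional recurrent neural networks; Smoothing; Depth separation; Approximation capacity

## 1. Introduction

Recurrent neural networks have long served as trainable filters (Lo, 1994), and several approximation theorems support this use (Bishop & Bonilla, 2023; Chen et al., 2023). Tao et al. (2026) proved a counterpart for smoothing in the state-space model (SSM)

$$
x_t=f(x_{t-1})+w_t,\qquad y_t=h(x_t)+v_t, \tag{1}
$$

where $x_t\in\mathbb R^n$, and $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are independent white noises. On a fixed horizon and for bounded observations, a bidirectional recurrent neural network (BRNN; Schuster & Paliwal, 1997) with one layer approximates the optimal smoother. Their proof follows the two-filter formula, and the hidden dimension it provides can be exponential in the horizon. Their experiments use two layers.

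Exact Bayesian theory gives no reason to stack layers. Yet practical nonlinear smoothers often sweep over the data many times, as the iterated Kalman smoother (Bell, 1994) and variational assimilation (Le Dimet & Talagrand, 1986) do. Each sweep is a recurrent layer. Could a well-trained shallow network of reasonable size always replace these iterations? We show that it could not, and we determine the worst-case number of sweeps for well-conditioned convex problems.

Our contributions are the following.

- **Every additional layer can save an exponential amount of memory** (Theorem 4.1). This holds for explicitly constructed models of the form (1), in mean square under the true law of the observations, on all sufficiently long horizons. The exponent does not deteriorate with the depth.
- **Log-concave smoothing needs only $O(\sqrt\kappa\log(1/\varepsilon))$ layers** (Theorem 4.2). We express posterior expectations through a single convex program with condition number $\kappa$, and solve it by a randomized network in real arithmetic. The state size is $C(\kappa,\varepsilon)\,n$ on every horizon.
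- **This order of depth is optimal in the worst case** (Theorem 4.3). The bound holds against all networks with subexponentially many bits of state, whatever their cells compute.

The lower bounds use exponentially long horizons. Some such restriction is unavoidable, because a short record can simply be stored.

Our lower bounds build on pointer chasing in communication complexity (Klauck et al., 2007; Nisan & Wigderson, 1993) and in streaming (Assadi et al., 2019; Guha & McGregor, 2008). Related arguments show that reading a prompt twice helps recurrent language models (Arora et al., 2024). They also separate $L$ from $L+4$ causal state-space layers on function composition (Zubić et al., 2026). Here the target is a Bayesian smoother, the layers are bidirectional and arbitrary, and the gap is one layer.

The rate $\sqrt\kappa$ is classical for gradient methods (Nesterov, 2004). Arjevani and Shamir (2015) proved it for communication rounds under a structural restriction on the algorithm. We hide Nesterov's chain function among exponentially many decoys, which makes such a restriction unnecessary.

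For posterior expectations, the parallel samplers of Anari et al. (2024) use polynomial work and a number of rounds linear in $\kappa$, up to logarithms. Cao et al. (2023) obtain a square-root rate for continuous-time Langevin dynamics in $L^2$. Our construction instead combines the control representation of Gibbs measures (Boué & Dupuis, 1998; Föllmer, 1985; Lehec, 2013) with scenario trees (Shapiro & Nemirovski, 2005).

Section 2 defines the smoothing problem and the networks. Section 3 writes classical smoothers as BRNNs and introduces the ensemble smoother. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

**Notations:** $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell^1$ norms, and $a_+=\max(a,0)$. For a random variable $p$ with values in a finite set, $\Delta(p\mid\Pi)$ is the expected total variation distance between its conditional law given $\Pi$ and the uniform law. Scalar functions act on vectors coordinatewise.

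## 2. Preliminaries

### 2.1. Smoothing

Besides (1), we use the model with measured inputs $u_t$,

$$
x_t=f(x_{t-1},u_t)+\Sigma(u_t)z_t,\qquad x_0=0, \tag{2}
$$

where the $z_t\sim\mathcal N(0,I_n)$ are independent. The matrix $\Sigma(u_t)$ may be singular. Given $x_t$ and $u_t$, the observation $y_t$ has density $e^{-\ell(x_t,\alpha_t)}$, where $\alpha_t=(u_t,y_t)$. For (1) we put $\alpha_t=y_t$.

We call $\alpha=\alpha_{1:T}$ the *record*. For a scalar or vector test function $\varphi$, the optimal smoother is

$$
\beta_t=\mathbb E[\varphi(x_t)\mid\alpha],\qquad 1\le t\le T .
$$

In (2), the trajectory is a function of $z=z_{1:T}\in\mathbb R^{nT}$. Put

$$
\Psi(z)=\sum_{t=1}^T\ell(x_t(z),\alpha_t),\qquad J(z)=\tfrac12|z|^2+\Psi(z),\qquad \Gamma(z)=\big(\varphi(x_t(z))\big)_{t=1}^T .
$$

The posterior $\pi$ of $z$ has density proportional to $e^{-J}$, and $\beta=\mathbb E_\pi\Gamma$. The function $J$ is the cost minimized in variational assimilation.

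### 2.2. Neural networks

**Definition 2.1 (Deep BRNN).** A BRNN of *depth* $L$ has, for $l=1,\dots,L$, the recursions

$$
\overrightarrow s^{\,l}_t=F^l_t\big(\overrightarrow s^{\,l}_{t-1},o^{l-1}_t\big),\qquad
\overleftarrow s^{\,l}_t=B^l_t\big(\overleftarrow s^{\,l}_{t+1},o^{l-1}_t\big),
$$

with fixed initial states. Here $o^l_t$ consists of $\alpha_t$ and all states of layers $1,\dots,l$ at time $t$. The output is $\hat\beta_t=D_t(o^L_t)$. The maps $F^l_t$, $B^l_t$ and $D_t$ are arbitrary measurable functions.

The network is *randomized* if these maps may also read random variables independent of the model. It has *memory* $b$ if its $2L$ states and its output are stored in registers of fixed sizes totalling $b$ bits.

This definition covers stacked bidirectional LSTM and GRU networks, skip connections and positional encodings. Computation within one time step is free.

**Definition 2.2 (ReLU stack).** A *ReLU stack* is a composition of layers of the type studied by Tao et al. (2026). Each layer has a forward cell, a backward cell and an output map. All three are time-invariant ReLU networks with one hidden layer, and the output of a layer is the only input of the next.

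## 3. Classical and ensemble smoothers as deep BRNNs

### 3.1. Classical smoothers

A two-filter smoother has depth one. A method that filters, stores its results and then sweeps backward has depth two. Examples are the smoother of Rauch et al. (1965), backward particle smoothers, and one forward–backward pass of RTSNet (Ni et al., 2022).

Suppose that $f$ and $\ell$ are continuously differentiable in $x$, and that $z_t$ is available at position $t$. Then two layers compute $\nabla\Psi(z)$ by the adjoint method. The first runs (2) and holds $(x_{t-1},x_t)$. The second runs

$$
\lambda_t=\nabla_x\ell(x_t,\alpha_t)+\lambda'_{t+1},\qquad
\lambda'_t=\partial_xf(x_{t-1},u_t)^\top\lambda_t,\qquad \lambda'_{T+1}=0 . \tag{3}
$$

The block $\nabla_{z_t}\Psi=\Sigma(u_t)^\top\lambda_t$ is then available at position $t$. Each of these layers has $2n$ state variables.

### 3.2. A tree ensemble smoother

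Gradient descent on $J$ finds the posterior mode. To obtain posterior expectations, we optimize an ensemble of trajectories.

Take the rooted tree of height $m$ in which every internal node has $m$ children. Attach independent $\mathcal N(0,I_{nT}/m)$ vectors to its edges, and let $\xi_e$ be their sum along the path to the leaf $e$. Attach a control $a_\nu\in\mathbb R^{nT}$ to every internal node $\nu$.

Write $\nu\prec e$ if $\nu$ is an ancestor of $e$, and write $\operatorname{avg}$ for the uniform average over leaves. Define

$$
\bar a_e=\frac1m\sum_{\nu\prec e}a_\nu,\qquad
\|a\|^2=\operatorname{avg}_e\frac1m\sum_{\nu\prec e}|a_\nu|^2,
$$

$$
\mathcal J(a)=\tfrac12\|a\|^2+\operatorname{avg}_e\Psi(\xi_e+\bar a_e). \tag{4}
$$

In the inner product associated with $\|\cdot\|$,

$$
(\nabla\mathcal J(a))_\nu=a_\nu+\operatorname{avg}_{e\succ\nu}\nabla\Psi(\xi_e+\bar a_e). \tag{5}
$$

The smoother minimizes (4) by Nesterov's method with restarts, beginning at $a=0$. It returns

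$$
\hat\beta=\operatorname{avg}_e\Gamma(\xi_e+\bar a_e).
$$

Each evaluation of (5) runs (2) and (3) for the $m^m$ leaves in parallel. Every other step of the optimization is a fixed linear combination, performed separately at each position $t$. One last forward layer evaluates $\Gamma$. Thus $i$ gradient evaluations give a randomized BRNN of depth $2i+1$, whose cells depend on neither $t$ nor $T$.

## 4. Depth and error analysis for nonlinear smoothing

### 4.1. Information flow in a deep BRNN

Let $\tau_1,\dots,\tau_K$ be tables whose entries are independent and uniform on a set of size $M$. Let $p_1$ be the entry of $\tau_1$ at a fixed address. For $j\ge2$, let $p_j$ be the entry of $\tau_j$ at an address determined by $p_1,\dots,p_{j-1}$. We assume that this address is injective in $p_{j-1}$ when the earlier pointers are fixed.

**Lemma 4.1 (Direction changes).** *Let $I_1,\dots,I_K$ be disjoint time intervals. Suppose that the record on $I_j$ is a function of $\tau_j$, and that the rest of the record is fixed. Suppose that no sequence of times made of at most $L$ monotone runs visits $I_1,\dots,I_K$ in this order and ends at $t$. Then every deterministic BRNN of depth $L$ and memory $b$ satisfies*

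$$
\Delta\big(p_K\mid\hat\beta_t,p_1,\dots,p_{K-1}\big)\le K\sqrt{b/M}.
$$

The proof, in Appendix A.1, adapts the information-theoretic argument for pointer chasing to the dependency graph of the network.

### 4.2. A strict hierarchy

For model (1), define the excess mean-square error

$$
\mathcal E_T(\hat\beta)=\frac1T\sum_{t=1}^T\mathbb E|\hat\beta_t-\beta_t|^2 .
$$

**Theorem 4.1 (Depth hierarchy).** *There is an absolute constant $k_0$ with the following property. For all $k\ge k_0$ and $2\le L+1\le2^{k/4}$, there are a model (1) of dimension $n\le13k$ and a test function with values $\pm1$ such that, for every law of $x_0$ and every horizon $T\ge8^k$:*

1. *A ReLU stack with $L+1$ layers of $O(k)$ neurons, not depending on $T$, has $\mathcal E_T\le2^{-k}$.*
2. *Every BRNN of depth $L$, randomized or not, with memory $b\le 2^k/\big(1600(L+1)^2\big)$ has $\mathcal E_T\ge1/6$.*

*In this model, $f$ is computed by coordinate thresholds followed by a Boolean circuit of size polynomial in $k$. The map $h$ is a coordinate projection, and both noise covariances are $I/(2400k)$.*

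The proof is in Appendix A.2.

**Remark 4.1.** The states of the network in part 1 may be rounded to $\{0,1,2\}$ without affecting the proof. One layer therefore reduces the memory from $2^{\Omega(n)}$ to $O(Ln)$ bits. The case $L=1$ applies to the architecture analysed by Tao et al. (2026). The case $L=2$ applies to every method that first filters and then smooths.

### 4.3. Optimal depth for log-concave smoothing

**Assumption 4.1.** In model (2), $f$ and $\ell$ are continuously differentiable in $x$. For the given record, $\Gamma$ is Lipschitz, and $J$ is $\mu$-strongly convex with $\Lambda$-Lipschitz gradient, where $0<\mu\le1\le\Lambda$. We put $\kappa=\Lambda/\mu$.

For example, this holds for linear dynamics, Lipschitz $\varphi$, and convex $\ell$ with bounded Hessian.

Let $A$ be the Lipschitz constant of $\Gamma$, and put

$$
H^2=\mathbb E_\pi|\nabla\Psi|^2,\qquad V^2=\mathbb E_\pi|\Gamma-\beta|^2 .
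$$

The *relative error* of a network on the record is

$$
\frac{\big(\mathbb E|\hat\beta-\beta|^2\big)^{1/2}}{AH+V},
$$

where the expectation is over the randomness of the network.

**Remark 4.2.** Here $V^2$ is the posterior risk of the optimal smoother. By the Gaussian transportation and logarithmic Sobolev inequalities, $AH$ bounds the distance from $\beta$ to the prior mean of $\Gamma$. Ignoring the observations thus gives relative error at most one.

Moreover, $V^2\le A^2nT/\mu$ and $H^2\le2\Lambda nT+2\mathbb E_\pi|z|^2$. If $A$ and $\kappa$ are bounded and $\mathbb E_\pi|z|^2=O(nT)$, then relative error $\varepsilon$ means a total squared error of $O(\varepsilon^2nT)$.

**Theorem 4.2 (Sufficient depth).** *Fix a model (2), constants $\mu,\Lambda$, and $0<\varepsilon\le1$. Let $m=\lceil(6\kappa/\varepsilon)^2\rceil$. The smoother of Section 3.2 can be run as a randomized BRNN of depth at most*

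$$
8\sqrt\kappa\,\lceil\log_2(4/\varepsilon)\rceil+1,
$$

*with at most $2m^mn$ real state variables per layer, so that its relative error is at most $\varepsilon$ on every record, of any length, that satisfies Assumption 4.1.*

The proof is in Appendix A.3.

**Theorem 4.3 (Necessary depth).** *There is an absolute constant $c>0$ with the following property. For all $\kappa\ge2$ and $L\ge1$ there is $c'>0$ such that, for all sufficiently large $n$, there are a model (2) of dimension $n$ and a finite set of records of a common length $T\le e^n$ for which:*

1. *The observation noise is additive and Gaussian, $\varphi$ is a coordinate projection, and every record in the set satisfies Assumption 4.1 with $\mu=1$ and $\Lambda=\kappa$.*
2. *Every BRNN of depth $L$, randomized or not, with memory $b\le e^{c'n}$ has relative error at least*
$$
c\,\exp\!\big(-64L/\sqrt\kappa\big)
$$
*on some record in the set.*

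The proof is in Appendix A.4. Like the approximation theorem of Tao et al. (2026), this result concerns the worst record. The records used are not typical for the model, and the model has no process noise after its first step.

**Remark 4.3.** On these records, the network of Theorem 4.2 needs only $O(n)$ bits per state variable. Its sweeps copy a vector and add up $T$ terms. After the Gaussian variables are truncated at a level polynomial in $T$, all magnitudes and Lipschitz constants are polynomial in $T$. The number of sweeps does not depend on $n$, so rounding errors grow by at most $2^{O(n)}$.

Hence, for fixed $\kappa\ge2$ and $\varepsilon<c^2$, the required memory falls from exponential to $O(n^2)$ bits at a depth of order $\sqrt\kappa\log(1/\varepsilon)$.

## 5. Conclusion

With limited memory, the smoothing capacity of a BRNN increases strictly with its depth, and one layer can be worth exponentially many bits. For strongly log-concave posteriors, the worst-case depth needed to avoid exponential memory has order $\sqrt\kappa\log(1/\varepsilon)$.

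Two questions are left open here. The first is whether the factor $m^m$ in Theorem 4.2 can be made polynomial in $\kappa/\varepsilon$ at the same depth. The second is whether Theorem 4.3 has a counterpart for records drawn from the model.

## Appendix. Proofs of main results

### A.1. Proof of Lemma 4.1

**Step 1: levels.** Form the directed graph whose vertices are all hidden states and the output $\hat\beta_t$. Draw an edge whenever one vertex is an argument of another. A directed path never returns to a lower layer, and it moves in one direction within each layer. Its times therefore form at most $L$ monotone runs.

The *level* of a vertex is the largest $j$ such that some path ending at that vertex visits $I_1,\dots,I_j$ in order. It is zero if there is no such $j$. Levels do not decrease along edges, and the output has level less than $K$. A vertex whose time lies in $I_j$ never has level exactly $j-1$.

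The *messages of table $j$* are the forward states at the last time of $I_j$, the backward states at its first time, and the output if $t\in I_j$. They total at most $b$ bits. Each is a function of $\tau_j$ and of the messages that precede it in the graph.

**Step 2: an order of disclosure.** List the messages of level less than $K$ by increasing level, respecting the graph order within each level. For $1\le j<K$, insert $p_j$ just before the messages of level $j$. Let $\Pi_j$ be the part of the list before $p_j$, and let $\Pi_K$ be the whole list.

Each item is a function of one table and of earlier items. The tables are therefore conditionally independent given any initial part of the list. Also, an item belonging to one table does not change the conditional law of another.

No message of level $j-1$ belongs to table $j$. It follows that $\Delta(p_1\mid\Pi_1)=0$ and, for $j\ge2$,

$$
\operatorname{Law}(\tau_j\mid\Pi_j)=\operatorname{Law}(\tau_j\mid\Pi_{j-1}). \tag{A.1}
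$$

**Step 3: induction.** Given the other tables, $\Pi_{j-1}$ is determined by the messages of table $j$. Since the tables are independent, the mutual information of $\tau_j$ and $\Pi_{j-1}$ is at most $b\ln2$.

Given $\Pi_{j-1}$, the $M$ possible values $a$ of $p_{j-1}$ select $M$ distinct entries of $\tau_j$. Let $d(a)\in[0,1]$ be the total variation distance from the conditional law of the selected entry to the uniform law. Relative entropy with respect to a product measure is superadditive. Together with the inequalities of Pinsker and Jensen, this gives

$$
\mathbb E\,\frac1M\sum_ad(a)\le\sqrt{\frac{b\ln2}{2M}}\le\sqrt{b/M}.
$$

By (A.1),

$$
\Delta(p_j\mid\Pi_j)=\mathbb E\,d(p_{j-1})\le\Delta(p_{j-1}\mid\Pi_{j-1})+\sqrt{b/M}.
$$

Thus $\Delta(p_K\mid\Pi_K)\le K\sqrt{b/M}$. The lemma follows because $\hat\beta_t,p_1,\dots,p_{K-1}$ are functions of $\Pi_K$. ∎

### A.2. Proof of Theorem 4.1

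Put $K=L+1$, $M=2^k$ and $P=KM\le2^{5k/4}$. Identify $\{0,\dots,M-1\}$ with $\{0,1\}^k$.

**Step 1: a noiseless source.** The source runs in periods of $P$ steps. A period consists of blocks $I_1,\dots,I_K$ of length $M$. Their order in time is obtained from $1,\dots,K$ by exchanging $K-1$ with $K-2$, then $K-3$ with $K-4$, and so on.

The block $I_K$ comes last. For every time $t$ of the period outside $I_K$, the $K$ moves

$$
I_1\to I_2\to\dots\to I_K\to t \tag{A.2}
$$

alternate in direction.

In each period, let $p_0=0$ and draw $p_1,\dots,p_K$ independently and uniformly from $\{0,1\}^k$. At step $a$ of block $I_j$, the source *shows* the following bits:

- the binary forms of $j$ and $a$;
- an entry $e$, which equals $p_j$ if $a=p_{j-1}$ and is a fresh uniform string otherwise;
- flags $\mathrm{first}$ and $\mathrm{last}$, marking the two ends of the period;
- a flag $\eta$, which is $0$ at $(j,a)=(1,0)$ and $1$ elsewhere.

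Let $\tau_j$ be the table of entries shown in $I_j$. Every family of $K$ tables has probability $M^{-K}M^{-K(M-1)}$. So the tables are independent and uniform, and $p_j=\tau_j(p_{j-1})$.

The source keeps $p_K$ throughout the period. For $j<K$, it draws $p_j$ at the start of the earlier of $I_j,I_{j+1}$ and discards it after the later. During an exchanged pair $I_{j+1},I_j$, it holds only $p_{j-1},p_j,p_{j+1}$ and $p_K$. Four registers of $k$ bits therefore suffice.

A Boolean circuit $\mathsf C$ of polynomial size computes the next shown bits and registers from the current ones and $5k$ fair bits. It starts a new period, overwriting everything, after the last step or whenever it reads an invalid $j$.

**Step 2: the model.** The state has one coordinate for each shown bit, register bit and fair bit, so $n\le12k+3$. Put

$$
f(x)=\big(\mathsf C(\mathbf 1\{x>1/2\}),\ \tfrac12,\dots,\tfrac12\big).
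$$

After the Gaussian noise is added and the threshold is applied, the last $5k$ coordinates give independent fair bits. Let $h$ project onto the shown coordinates. Let $\varphi(x)=\pm1$ according to whether the first coordinate of the register for $p_K$ exceeds $1/2$.

A *fault* occurs at time $t$ if some coordinate of $w_t$ or $v_t$ exceeds $1/20$ in absolute value. Its probability is at most $4ne^{-3k}\le8^{-k}$ for large $k$.

**Step 3: the deep network.** Let $\chi$ equal $0$ below $1/3$, equal $1$ above $2/3$, and be linear in between. It is a difference of two ReLU units.

Layer $l$ receives the shown bits and a signal $\eta^l_t$, where $\eta^1_t$ is the observed flag $\eta$. It copies the shown bits, passed through $\chi$, into its forward state. It also runs

$$
\overrightarrow r_t=\chi(\overrightarrow r_{t-1}-2\,\mathrm{first}_t)+\chi(e_t-\eta^l_t),\qquad
\overleftarrow r_t=\chi(\overleftarrow r_{t+1}-2\,\mathrm{last}_t)+\chi(e_t-\eta^l_t).
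$$

For $l<K$, it outputs the copied bits and

$$
\eta^{l+1}_t=|j_t-\mathrm{bin}(l+1)|_1+|a_t-\overrightarrow r_t-\overleftarrow r_t|_1 .
$$

Layer $K$ outputs the first coordinate of $2\chi(\overrightarrow r_t+\overleftarrow r_t)-1$. Each of these maps has one hidden layer of $O(k)$ neurons.

Consider a complete period without faults. Each observed bit is wrong by at most $1/10$, and $\chi$ removes these errors in the first layer. The registers always lie in $[0,2]^k$, so the end flags erase whatever enters from outside the period.

We claim that $\eta^l_t$ is zero at step $p_{l-1}$ of $I_l$ and at least one elsewhere in the period. This holds for $l=1$, up to the noise just removed. If it holds for $l$, both registers load $p_l$ at that step, and $\overrightarrow r_t+\overleftarrow r_t=p_l$ at every other step. The claim for $l+1$ follows. Consequently the output equals $\varphi(x_t)$ throughout the period.

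If $P<t\le T-P$ and no fault occurs in $[t-P,t+P]$, then $t$ lies in such a period. Hence, for large $k$,

$$
\frac1T\sum_t\mathbb E|\hat\beta_t-\varphi(x_t)|^2\le4\Big(\frac{2P}T+(2P+1)8^{-k}\Big)\le2^{-k}. \tag{A.3}
$$

For any estimator, the left side of (A.3) equals $\mathcal E_T$ plus the time-averaged minimum mean-square error. This proves part 1. It also bounds that minimum by $2^{-k}$.

**Step 4: networks of depth $L$.** We may clip the output to $[-1,1]$. Fix $s\ge0$ with $s+2P\le T$, and condition on $x_s$ and $y_{1:s}$. In the absence of later faults, a period begins at a time $s'\in[s+2,s+P+1]$ determined by $x_s$.

Modify the process on $(s,s'+P]$ by replacing the thresholded shown and register coordinates with the exact circuit output, both in $f$ and in $\varphi$. The modified and original processes agree except with probability $(2P+1)8^{-k}$.

In the modified process, condition further on the randomness of the network and on all noise other than the fair-bit coordinates at times $s'-1,\dots,s'+P-2$. The observations outside the period are then fixed. Those in $I_j$ are a function of $\tau_j$, and the tables are still independent and uniform.

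By (A.2), Lemma 4.1 applies at every time $t$ of the period outside $I_K$. Since $\varphi(x_t)$ is a balanced sign of $p_K$,

$$
\mathbb E|\hat\beta_t-\varphi(x_t)|^2\ge1-2\,\mathbb E[\hat\beta_t\varphi(x_t)]\ge1-4K\sqrt{b/M}\ge0.9 .
$$

In the original process the bound is at least $0.89$.

There are at least $P/2$ such times. So the expected total squared error on $(s,s+2P]$ is at least $0.445P$. Summing over $\lfloor T/2P\rfloor$ disjoint windows gives a time average of at least $1/5$ for large $k$. Subtracting the minimum mean-square error leaves $\mathcal E_T\ge1/6$. ∎

### A.3. Proof of Theorem 4.2

**Step 1: optimization.** By Jensen's inequality, $\operatorname{avg}_e|\bar a_e|^2\le\|a\|^2$. The functions $\Psi+\frac{1-\mu}2|z|^2$ and $\frac{\Lambda-1}2|z|^2-\Psi$ are convex, and $\mu\le1\le\Lambda$. It follows that $\mathcal J$ is $\mu$-strongly convex with $\Lambda$-Lipschitz gradient. Let $a^*$ be its minimizer.

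After $i$ gradient evaluations, Nesterov's method satisfies

$$
\mathcal J(a^i)-\mathcal J(a^*)\le\frac{2\Lambda\|a^0-a^*\|^2}{(i+1)^2}
$$

(Beck & Teboulle, 2009, Theorem 4.4). By strong convexity, $i=\lfloor4\sqrt\kappa\rfloor$ evaluations halve the distance to $a^*$. We perform $\lceil\log_2(4/\varepsilon)\rceil$ such runs, starting from zero. This gives the stated depth, and the final control $a$ satisfies

$$
\|a-a^*\|\le\tfrac\varepsilon4\|a^*\|. \tag{A.4}
$$

**Step 2: coupling with exact posterior samples.** We use the following description of the Föllmer process (Föllmer, 1985; Lehec, 2013). Reweight Wiener measure on $[0,1]$ by a density proportional to $e^{-\Psi(X_1)}$. Then $X$ is a Markov process with $X_1\sim\pi$, and

$$
X_s=W_s+\int_0^sv_r\,dr,\qquad v_s=-\mathbb E[\nabla\Psi(X_1)\mid X_r,\ r\le s],
$$

where $W$ is a Brownian motion. The required integrability holds because $J$ is strongly convex and $\nabla\Psi$ grows at most linearly. In particular, $v$ is a martingale with $\mathbb E|v_1|^2=H^2$.

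Run this process along the tree. At each time $i/m$, with $0\le i<m$, split it into $m$ conditionally independent continuations. The increments of $W$ on the edges are independent $\mathcal N(0,I/m)$ vectors, so we may take them to be the edge vectors of Section 3.2.

Let $X_e\sim\pi$ be the endpoint at leaf $e$. Let $v_\nu$ be the drift at node $\nu$, and regard $v=(v_\nu)$ as a control. Then $\mathbb E\|v\|^2\le H^2$. Orthogonality of martingale increments gives, for every leaf,

$$
\mathbb E|\xi_e+\bar v_e-X_e|^2\le\frac1m\sum_{i=0}^{m-1}\mathbb E|v_{(i+1)/m}-v_{i/m}|^2\le\frac{H^2}m . \tag{A.5}
$$

**Step 3: the control $v$ is nearly optimal.** By (5),

$$
(\nabla\mathcal J(v))_\nu=\Big(v_\nu+\operatorname{avg}_{e\succ\nu}\nabla\Psi(X_e)\Big)+\operatorname{avg}_{e\succ\nu}\big(\nabla\Psi(\xi_e+\bar v_e)-\nabla\Psi(X_e)\big).
$$

Given the path to $\nu$, the first term is an average of $m$ independent centred vectors, one for each child. Its second moment is at most $H^2/m$. The map $\nabla\Psi$ is $\Lambda$-Lipschitz, so by (A.5) the second term has second moment at most $\Lambda^2H^2/m$.

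The node weights in $\|\cdot\|^2$ sum to one. Strong convexity therefore gives

$$
\big(\mathbb E\|v-a^*\|^2\big)^{1/2}\le\frac{(1+\Lambda)H}{\mu\sqrt m}\le\frac{\varepsilon H}3 . \tag{A.6}
$$

**Step 4: the output.** Combining (A.4)–(A.6),

$$
\Big(\mathbb E\operatorname{avg}_e|\xi_e+\bar a_e-X_e|^2\Big)^{1/2}
\le H\Big(\frac\varepsilon4\Big(1+\frac\varepsilon3\Big)+\frac\varepsilon3+\frac\varepsilon6\Big)\le\varepsilon H .
$$

So $\hat\beta$ is within $\varepsilon AH$ of $\operatorname{avg}_e\Gamma(X_e)$ in root mean square.

The latter vector is an average over the $m$ independent subtrees of the root. Each contribution has mean $\beta$ and total variance at most $V^2$. Its root-mean-square distance from $\beta$ is thus at most $V/\sqrt m\le\varepsilon V$. ∎

### A.4. Proof of Theorem 4.3

Put $g=(\kappa-1)/2000$, and define $\rho>0$ by $2(\cosh\rho-1)=1/g$. Then $\rho\le8$ and $\rho\le g^{-1/2}\le64/\sqrt\kappa$. Put

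$$
K=L+1+\lceil1/\rho\rceil,\qquad d=n-1,\qquad r^2=48(2g+4)d .
$$

We choose first $\delta>0$ and then $\gamma>0$ sufficiently small, depending only on $\kappa$ and $L$. All $o(\cdot)$ terms refer to $d\to\infty$ and are uniform over the records.

**Step 1: a chain hidden among decoys.** Let $M=\lfloor e^{\gamma^2d/(5K)}\rfloor$. For large $d$, the $M$-ary tree of height $K$ has fewer than $e^{\gamma^2d/4}$ nodes. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $c_\nu\in\mathbb R^d$, one for each node, with

$$
|\langle c_\nu,c_{\nu'}\rangle|\le\gamma\qquad(\nu\ne\nu').
$$

For $1\le j\le K$, a table $\tau_j$ selects one child $\nu'$ of every node $\nu$ at depth $j-1$. Call $(\nu,\nu')$ a *link*. Following links from the root gives a path $\nu_0,\dots,\nu_K$. Every node lies in at most two links, and every link off the path has both ends off the path. Define

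$$
\Phi(\theta)=\frac g2\big(\sqrt d-\langle c_{\nu_0},\theta\rangle\big)_+^2+\frac g2\sum_{\text{links}}\big(\langle c_\nu-c_{\nu'},\theta\rangle-\delta\sqrt d\big)_+^2 . \tag{A.7}
$$

Let $\Phi_1$ be the same expression with only the $K$ links of the path.

Fix an integer $q>\max\{K,\,8r^2/(\delta^2d)\}$, which can be chosen independently of $d$. Require $\gamma\le1/(2q)$. For any set of at most $q$ links and any $\xi\in\mathbb R^d$, the Gram matrix bound gives

$$
\sum\langle c_\nu-c_{\nu'},\xi\rangle^2\le4(1+2q\gamma)|\xi|^2\le8|\xi|^2 .
$$

Hence fewer than $q$ links are active at any point of the ball $|\theta|\le r$. On that ball, $\nabla\Phi$ is $9g$-Lipschitz, and

$$
|\nabla\Phi|\le10gr,\qquad 0\le\Phi\le g(d+5|\theta|^2). \tag{A.8}
$$

The last bound holds for $\Phi_1$ on all of $\mathbb R^d$.

**Step 2: a globally well-conditioned cost.** Put $\Xi(\theta)=g(6|\theta|^2-r^2/4)$ and $\omega=gr^2/8$. Define the smoothed maximum

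$$
\operatorname{mx}(a,a')=
\begin{cases}
\max(a,a'),&|a-a'|\ge\omega,\\[4pt]
\dfrac{a+a'}2+\dfrac{(a-a')^2+\omega^2}{4\omega},&|a-a'|<\omega .
\end{cases}
$$

It is convex, continuously differentiable, nondecreasing in each argument, and at least $\max(a,a')$.

Let $\zeta$ be a fixed smooth function of $|\theta|^2/r^2$ with values in $[0,1]$, equal to one for $|\theta|^2\le r^2/2$ and to zero for $|\theta|\ge r$. Set

$$
\Psi=\operatorname{mx}(\zeta\Phi,\Xi).
$$

By (A.8), $\Xi\ge\Phi+\omega$ when $r^2/2\le|\theta|^2\le r^2$. So $\Psi=\operatorname{mx}(\Phi,\Xi)$ on the ball of radius $r$, and $\Psi=\Xi$ for $|\theta|^2\ge r^2/2$. Thus $\Psi$ is convex everywhere, and almost everywhere

$$
\|\nabla^2\Psi\|\le12g+\frac{(22gr)^2}{2\omega}=1948g\le\kappa-1 .
$$

Also $\Psi\ge\Phi_1$ everywhere. Finally, $\Psi=\Phi$ when $|\theta|^2\le(2g+4)d$, because $\Xi\le-\omega$ there.

**Step 3: the model.** The state is $x=(\theta,S)\in\mathbb R^d\times\mathbb R$, and $\varphi(x)=\theta$. The first step draws $\theta\sim\mathcal N(0,I_d)$ and sets $S=0$. Each later input $u_t$ specifies a vector $\mathbf c$ and a number $a$. That step keeps $\theta$ and adds $\frac g2(\langle\mathbf c,\theta\rangle-a)_+^2$ to $S$.

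The observation noise is standard Gaussian. The sensor is zero except at the final step, which is flagged by the input. There it equals

$$
\big(2+2\operatorname{mx}(\zeta S,\Xi)\big)^{1/2}
$$

for $S\ge0$, with any continuously differentiable extension to the unreachable region $S<0$.

In our records, all $y_t$ are zero and the inputs list the terms of (A.7). The links of $\tau_j$ occupy an interval $I_j$, and all odd tables precede all even tables. The negative log-likelihood is $\Psi(\theta)$ plus a constant. Since $A=\sqrt T$ and $T\le e^n$, part 1 follows.

**Step 4: the posterior.** Let $E$ be the span of $c_{\nu_0},\dots,c_{\nu_K}$, and let $G$ be their Gram matrix. The minimizer $\theta^*$ of $\frac12|\theta|^2+\Phi_1$ lies in $E$ and satisfies $|\theta^*|^2\le gd$. The numbers $a_j=\langle c_{\nu_j},\theta^*\rangle/\sqrt d$ minimize

$$
\tfrac12a^\top G^{-1}a+\frac g2(1-a_0)_+^2+\frac g2\sum_{j=1}^K(a_{j-1}-a_j-\delta)_+^2 .
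$$

For $G=I$ and $\delta=0$, the first-order conditions give

$$
a_j=\frac{\cosh\big(\rho(K-j+1/2)\big)}{\cosh\big(\rho(K+3/2)\big)}\in\big[e^{-\rho(j+1)},\,2e^{-\rho(j+1)}\big].
$$

The minimizer depends continuously on $(G,\delta)$, and this problem does not involve $d$. For small $\delta$ and $\gamma$ we therefore have

$$
\tfrac12e^{-\rho(j+1)}\le a_j\le3e^{-\rho(j+1)},\qquad |\theta^*|^2\le2d\sum_ja_j^2\le9d/\rho . \tag{A.9}
$$

Let $\pi_1$ have density proportional to $e^{-|\theta|^2/2-\Phi_1}$. Under $\pi_1$, the component $\theta_\perp$ orthogonal to $E$ is standard Gaussian. The component $\theta_E$ is strongly log-concave in dimension $K+1$, so every moment of $\theta_E-\theta^*$ is bounded independently of $d$.

With $\pi_1$-probability $1-o(1)$, we have $|\theta_E|^2\le(2g+2)d$ and $|\theta_\perp|^2\le2d$. On this event, every node $\nu$ off the path satisfies

$$
|\langle c_\nu,\theta_E\rangle|\le\gamma\sqrt{2(K+1)}\,|\theta_E|\le\delta\sqrt d/4
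$$

if $\gamma$ is small. The probability that some node has $|\langle c_\nu,\theta_\perp\rangle|>\delta\sqrt d/4$ is at most $2e^{\gamma^2d/4-\delta^2d/32}=o(1)$.

Thus all links off the path are inactive, and $\Psi=\Phi_1$, with $\pi_1$-probability $1-o(1)$. Since $\Psi\ge\Phi_1$ everywhere, the posterior of $\theta$ satisfies $\pi\le(1+o(1))\pi_1$. In particular, the two laws are at total variation distance $o(1)$.

Under $\pi_1$, the fourth moments of $\theta$ and $\nabla\Psi$ are $O(d^2)$. Also $\nabla\Phi_1(\theta^*)=-\theta^*$, and $\nabla\Phi_1$ is a Lipschitz function of $\theta_E$. The Cauchy–Schwarz inequality now gives

$$
|\beta_t-\theta^*|=o(\sqrt d),\qquad H\le|\theta^*|+o(\sqrt d),\qquad V^2\le(1+o(1))Td . \tag{A.10}
$$

By (A.9) and $\rho\le8$, there is an absolute constant $C$ such that, for large $d$,

$$
(AH+V)^2\le CTd/\rho . \tag{A.11}
$$

**Step 5: the network misses the end of the chain.** Choose $c'>0$ so that $e^{c'n}\le\sqrt M$ for large $n$. Draw the tables uniformly, and fix the randomness of the network and a time $t$.

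Let $w$ be the projection of $\hat\beta_t$ onto the ball of radius $4\sqrt{d/\rho}$. This ball contains $\beta_t$, so the projection does not increase the error.

Let $L+2\le j\le K$. The $j-1>L$ moves $I_1\to\dots\to I_j$ alternate in direction. Condition on the later tables and apply Lemma 4.1, with $p_i$ the index of $\nu_i$ among the children of $\nu_{i-1}$. Given $w$ and $\nu_{j-1}$, the node $\nu_j$ is then uniform among those children, up to expected total variation $KM^{-1/4}$.

The Gram matrix of the $M$ children has norm at most $1+M\gamma$. Therefore

$$
\mathbb E\langle w,c_{\nu_j}\rangle^2\le\frac{16d}\rho\Big(\frac1M+\gamma+KM^{-1/4}\Big)\le\frac d{64}e^{-2\rho(K+1)}
$$

for small $\gamma$ and large $d$. With (A.9) and (A.10), this gives

$$
\mathbb E\langle\beta_t-w,c_{\nu_j}\rangle^2\ge\frac d{16}e^{-2\rho(K+1)} .
$$

There are $\lceil1/\rho\rceil$ such indices $j$. Moreover, $\|G\|\le2$ and $\rho(K+1)\le\rho L+25$. Hence

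$$
\mathbb E|\hat\beta_t-\beta_t|^2\ge\frac{e^{-50}}{32}\,\frac d\rho\,e^{-2\rho L}.
$$

Sum over $t$ and average over the randomness of the network. By (A.11), some record has relative error at least $c\,e^{-\rho L}\ge c\,e^{-64L/\sqrt\kappa}$, with $c$ absolute. ∎

## References

Anari, N., Chewi, S., & Vuong, T.-D. (2024). Fast parallel sampling under isoperimetry. In *Conference on Learning Theory*.

Arjevani, Y., & Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems*, 28.

Arora, S., et al. (2024). Just read twice: Closing the recall gap for recurrent language models. arXiv:2407.05483.

Assadi, S., Karpov, N., & Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. In *ACM Symposium on Principles of Database Systems*.

Beck, A., & Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1), 183–202.

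Bell, B. M. (1994). The iterated Kalman smoother as a Gauss–Newton method. *SIAM Journal on Optimization*, 4(3), 626–636.

Bishop, A. N., & Bonilla, E. V. (2023). Recurrent neural networks and universal approximation of Bayesian filters. In *International Conference on Artificial Intelligence and Statistics*. arXiv:2211.00335.

Boué, M., & Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 26(4), 1641–1659.

Cao, Y., Lu, J., & Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis*, 247, 90.

Chen, X., Tao, Y., Xu, W., & Yau, S. S.-T. (2023). Recurrent neural networks are universal approximators with stochastic inputs. *IEEE Transactions on Neural Networks and Learning Systems*, 34(10), 7992–8006.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Lecture Notes in Control and Information Sciences*, 69 (pp. 156–163). Springer.

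Guha, S., & McGregor, A. (2008). Tight lower bounds for multi-pass stream computation via pass elimination. In *International Colloquium on Automata, Languages and Programming*.

Klauck, H., Nayak, A., Ta-Shma, A., & Zuckerman, D. (2007). Interaction in quantum communication. *IEEE Transactions on Information Theory*, 53(6), 1970–1982.

Le Dimet, F.-X., & Talagrand, O. (1986). Variational algorithms for analysis and assimilation of meteorological observations: Theoretical aspects. *Tellus A*, 38(2), 97–110.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(3), 885–899.

Lo, J. T.-H. (1994). Synthetic approach to optimal filtering. *IEEE Transactions on Neural Networks*, 5(5), 803–811.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

Ni, X., Revach, G., Shlezinger, N., van Sloun, R. J. G., & Eldar, Y. C. (2022). RTSNet: Deep learning aided Kalman smoothing. In *IEEE International Conference on Acoustics, Speech and Signal Processing* (pp. 5902–5906).

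Nisan, N., & Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 211–219.

Rauch, H. E., Tung, F., & Striebel, C. T. (1965). Maximum likelihood estimates of linear dynamic systems. *AIAA Journal*, 3(8), 1445–1450.

Schuster, M., & Paliwal, K. K. (1997). Bidirectional recurrent neural networks. *IEEE Transactions on Signal Processing*, 45(11), 2673–2681.

Shapiro, A., & Nemirovski, A. (2005). On complexity of stochastic programming problems. In *Continuous optimization* (pp. 111–146). Springer.

Tao, Y., Kang, J., Chen, X., & Yau, S. S.-T. (2026). Universal approximation capacity of bidirectional recurrent neural networks with noisy sequential inputs. *Automatica*, available online 22 September 2026.

Zubić, N., Li, Q., Wang, Y., & Scaramuzza, D. (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.
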